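\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ms}{\mathrm{m}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\,\,}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}\Large\bf Network synchronizability analysis:\\
sharp thresholds for induced subgraphs\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{Abstract.} This paper studies how synchronizable a sparse network can be
when a given pattern is absent from its induced subgraphs. Synchronizability is
measured by the Laplacian eigenratio $r=\lambda_2/\lambda_N$, and sparse means that
the maximum degree is $o(N)$. For every integer $s\ge1$ and every fixed
$\varepsilon>0$, a sparse network with $r\ge 1-1/s+\varepsilon$ contains an induced
subdivision of every fixed graph of maximum degree $s+1$. Each of the thresholds
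$0,\frac12,\frac23,\frac34,\dots$ is sharp. For an induced copy of a fixed forest of
maximum degree $\Delta\ge2$, the threshold lies between $1-1/(\Delta-1)$ and
$1-1/(\Delta+C_0)$, where $C_0$ is an absolute constant. No regularity or girth
assumption is made.

\section{Introduction}

A central aim in the study of network synchronization is to read the
synchronizability of a network from its structure. Consider $N$ identical systems
coupled along the edges of a connected graph $G$,
$$\dot x_i=f(x_i)-c\sum_{j=1}^N L_{ij}\Phi(x_j),\qquad i=1,\dots,N,$$
where $L$ is the Laplacian matrix of $G$, with eigenvalues
$0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. When the stable region of the master
stability function is a bounded interval, a coupling strength $c$ that makes the
synchronous state linearly stable exists precisely when the eigenratio
$r(G)=\lambda_2/\lambda_N$ exceeds a value fixed by the node dynamics \cite{BP}. The
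dependence of $r(G)$ on degrees, distances and homogeneity has been examined in many
works, for example \cite{DHM,MTWZ,NMLH}.

Duan, Liu and Chen \cite{DLC} proposed to estimate $r(G)$ from subgraphs of $G$ and
of its complementary graph. They showed that cycles, chains, bipartite graphs and
product graphs, when placed on nodes of equal degree, give upper bounds for $r(G)$.
This raises the opposite question. Can a network that avoids such induced subgraphs
synchronize well, and if so, how well? Complete graphs avoid most patterns and have
$r=1$, so the question concerns sparse networks, those with $d_{max}=o(N)$.

The answer turns out to be governed by the maximum degree $\Delta\ge2$ of the
pattern $H$. If all subdivisions of $H$ are forbidden, the best asymptotic
eigenratio of a sparse network is exactly
$$1-\frac1{\Delta-1},$$
whatever the size or shape of $H$ (Theorems 1 and 3). For instance, a sparse network
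whose eigenratio is bounded above and away from $1/2$ contains an induced subdivision
of every fixed cubic graph, while the product of two large complete graphs has
$r=1/2$ and contains none. If only $H$ is forbidden, the best eigenratio is $1$
unless $H$ is a forest. For a forest it lies between $1-1/(\Delta-1)$ and
$1-1/(\Delta+C_0)$ with $C_0$ absolute (Theorems 2 and 3), and it equals the lower
value if each component has at most one node of degree three or more.

The closest earlier results are those of Chudnovsky, Scott, Seymour and Spirkl
\cite{PP1,PP2}. They proved that a sparse graph with no induced copy of a given
forest, or no induced subdivision of a given graph, has two sets of linear size with
no edge between them. With the separation inequality of Haemers \cite{Hae}, this
keeps $r(G)$ away from $1$, by a small amount that depends on the whole pattern.
Long induced paths and cycles have been found in regular graphs whose nontrivial
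adjacency eigenvalues are small compared with the degree \cite{DKMZ,DLKM,DK}. Gir\~ao
and Hurley \cite{GH} embed large induced trees in graphs whose small subgraphs have
average degree at most $12/5$, and induced subdivisions in graphs of large girth are
studied in \cite{KW}. The results on paths, cycles and trees give larger subgraphs
than those below, but they do not locate the threshold, at which the extremal
networks are unions of large cliques. The largest Laplacian eigenvalue under a
forbidden induced star is studied in \cite{LN}.

Section 2 collects the preliminaries. Section 3 treats subdivisions and Section 4
treats trees. Section 5 derives the bounds for networks with forbidden subgraphs and
for their complementary graphs, and Section 6 concludes the paper.

All graphs are finite and simple, and $r(G)=0$ if $G$ is disconnected. In this paper
a \emph{subdivision} of $H$ replaces every edge of $H$ by a path with at least two
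edges.

\section{Preliminaries}

Two nodes \emph{touch} if they are equal or adjacent, and two sets touch if some
node of one touches some node of the other. Let $\Gamma(v)$ be the set of nodes
touching $v$. The following facts are standard \cite{Fie,Mer}.

\head{Lemma 1} If $G$ has an edge and is not complete, then $\lambda_2\le d_{min}$
and $d_{max}+1\le\lambda_N\le\min\{N,2d_{max}\}$. Moreover,
$\lambda_i(G^c)=N-\lambda_{N-i+2}(G)$ for $2\le i\le N$.

\medskip
In Sections 2--4, $G$ is not complete and $r(G)\ge1-w$, where $0<w<1$. Put
$$\Lambda=\lambda_N,\qquad p=\Lambda/N,\qquad P=I-L/\Lambda,\qquad P_0=P-J/N,$$
where $J$ is the all-ones matrix. The matrix $P$ is symmetric, stochastic and
positive semidefinite. Its entries on edges equal $1/\Lambda$, and
$1/\Lambda\le P_{xx}\le w$ by Lemma 1. Also $P^j=P_0^j+J/N$ for $j\ge1$, and
$$0\preceq P_0\preceq wI,\qquad 0\preceq Q:=wI-P_0\preceq wI,\qquad Q^2\preceq wQ .$$
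If $M$ is the zero-one matrix of the touching relation, then
$$M=\Lambda(P-\sigma),\qquad \sigma=\mathrm{diag}(\sigma_x),\qquad
\sigma_x=1-|\Gamma(x)|/\Lambda\in[0,w].$$
A \emph{walk} is a Markov chain $(X_t)$ with transition matrix $P$. Let
$\mu_j=(j+1)w^{j-1}$.

\head{Lemma 2} For $j\ge1$ and any starting node, $X_j$ touches a given node with
probability at most $\mu_j+p$. The law of $X_j$ is within total variation distance
$\mu_jp^{-1/2}$ of the uniform law.

\head{Proof} For a node set $U$, let $g_j=P^j1_U-|U|/N$. Its Euclidean norm is at
most $w^j\sqrt{|U|}$. Separating the diagonal entry of $P$ and applying the
Cauchy--Schwarz inequality to the rest of the row gives
$|g_{j+1}(x)|\le w|g_j(x)|+w^j\sqrt{|U|/\Lambda}$. Hence
$|g_j(x)|\le w^j+jw^{j-1}\sqrt{|U|/\Lambda}$. Use $|U|\le\Lambda$ for the first claim
and $|U|\le N$ for the second. \eop

When a node $v$ has been fixed, write $S=\Gamma(v)$, $u=1_S$ and
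$$\ip fg=\frac1{|S|}\sum_xf(x)g(x),\qquad \|f\|^2=\ip ff,\qquad
\ms(f)=\frac1{|S|}\sum_xf(x),$$
with sums over all nodes of $G$. Then $\|u\|=1$, and for $f\ge0$,
\begin{equation}\label{mass}
\|Jf/N\|\le\sqrt p\,\ms(f),\qquad \ip f{Jf/N}\le p\,\ms(f)^2 .
\end{equation}
If two independent random multisets of nodes have expected multiplicities at most
$f/|S|$ and $g/|S|$, then the expected number of touching pairs between them is at
most
\begin{equation}\label{touch}
\frac{\ip f{Mg}}{|S|}=\frac{\ip f{(P-\sigma)g}}{1-\sigma_v}.
\end{equation}

The next lemma is a version of the local lemma, proved by the counting argument of
Wanless and Wood \cite{WW}.

\head{Lemma 3} Consider finitely many independent random variables. Let $A_i$ be an
event determined by the $i$th, and $A_{ij}=A_{ji}$ an event determined by the $i$th
and $j$th. If $\Pr(A_i)+2\sum_{j\ne i}\Pr(A_{ij})\le1/2$ for every $i$, then with
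positive probability none of these events occurs.

\head{Proof} Let $Z(F)$ be the probability that no event with all its indices in $F$
occurs. We show by induction on $|F|$ that $Z(F)\ge Z(F-i)/2$ for $i\in F$. Indeed,
$$Z(F-i)-Z(F)\le\Pr(A_i)Z(F-i)+\sum_{j\in F-i}\Pr(A_{ij})Z(F-i-j)\le Z(F-i)/2 .$$
\eop

\section{Graphs having subdivisions as subgraphs}

\head{Theorem 1} For every integer $s\ge1$ and every $\varepsilon>0$ there is $c>0$
with the following property. If
$$r(G)\ge1-\frac1s+\varepsilon,$$
then $G$ contains an induced subdivision of every graph $H$ with maximum degree at
most $s+1$ and with at most $c\,(N/d_{max})/\log^2(2N/d_{max})$ nodes.

\head{Example 1} Let $q\ge s$ be a prime and fix $s$ directions in the plane
$\mathbb F_q^2$. Let $G_{s,q}$ join two points when the line through them has one of
these directions. Then $N=q^2$, and all degrees are $s(q-1)=o(N)$ as $q\to\infty$.
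The Laplacian is $q\sum_i(I-\Pi_i)$, where $\Pi_i$ averages along the $i$th
direction. A nontrivial additive character is fixed by at most one $\Pi_i$ and
annihilated by the others, so $\lambda_2=(s-1)q$ and $\lambda_N=sq$. Thus
$r(G_{s,q})=1-1/s$. Every neighborhood is a union of $s$ cliques, so there is no
induced star $K_{1,s+1}$, and hence no induced subdivision of a graph with a node of
degree $s+1$. The threshold in Theorem 1 is therefore sharp for every such $H$.

\head{Remark 1} The number $\varepsilon$ cannot be replaced by a strict inequality:
the line graph of $K_n$ has $r=n/(2n-2)>1/2$ and no induced $K_{1,3}$. The bound on
the size of $H$ is optimal up to the logarithmic factor, since $G_{s+1,q}$ has no
independent set with more than $q=O(N/d_{max})$ nodes.

\medskip
The proof first finds walks that leave a neighborhood and touch each other with
probability below $1/s$. Tur\'an's theorem turns these into branch nodes, which are
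then joined by long walks. In this section we assume $\varepsilon<1/s$, as we may,
and put $w=1/s-\varepsilon$.

\subsection{Walks escaping from a neighborhood}

Fix a node $v$ and an integer $\ell\ge1$. An \emph{escaping walk} starts at a uniform
node of $S=\Gamma(v)$ and is conditioned on $X_1,\dots,X_\ell\notin S$. It cannot
start at $v$. For two such walks, let $Y$ count the pairs $0\le t,t'<\ell$ for which
$X_t$ touches $X'_{t'}$, and let $Y_0$ be the indicator that $X_0$ touches $X_0'$.
The \emph{weight} of the two walks is
$$K=Y\quad(s\ge3),\qquad\qquad K=(Y+Y_0)/2\quad(s=2).$$

\head{Lemma 4} Let $s\ge2$, let $\tau>0$ be smaller than a suitable absolute
constant, and suppose that $w^\ell+(\ell+1)\sqrt p\le\tau$. There is a set $V_0$ of
at least $\frac12\tau^{1/\tau}N$ nodes such that for each $v\in V_0$ the
conditioning event has probability at least $1/3$, and two independent escaping walks
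satisfy $\E K\le w+O(\tau)$. The implied constant is absolute.

\head{Proof} \emph{Choice of $V_0$.} Let $V_j=\{x:\sigma_x\le1-(j-1)\tau\}$ for
$j\ge1$, so that $V_1$ contains all nodes. Take the first $j$ with
$|V_{j+1}|\le\tau|V_j|$. Then $j-1\le1/\tau$ and $|V_j|\ge\tau^{1/\tau}N$. Since
$\sum_v|\Gamma(v)\cap V_{j+1}|\le\tau\Lambda|V_j|$, at least half of the nodes
$v\in V_j$ satisfy $|\Gamma(v)\cap V_{j+1}|\le2\tau\Lambda$. These form $V_0$. Fix
$v\in V_0$. As $|S|\ge\Lambda/2$,
\begin{equation}\label{sig}
\sigma_x\ge\sigma_v-\tau\quad\mbox{for all but at most $4\tau|S|$ nodes }x\in S.
\end{equation}

\emph{Escape probabilities.} We use the last-exit decomposition of potential theory
(see \cite{LP}). Let $h(x)$ be the probability that a walk from $x$ is in $S$ at some
time $0\le t<\ell$. Write $h=u+k$, where $k$ vanishes on $S$. Let $e=1-Ph$ on $S$ and
$e=0$ elsewhere. For $x\in S$, the value $e(x)$ is the probability that a walk from
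$x$ avoids $S$ at times $1,\dots,\ell$. So the conditioning event has probability
$\gamma=\ip eu$, and an escaping walk starts with law $e/(\gamma|S|)$. By reversing
paths, its expected number of visits to a node $x\notin S$ before time $\ell$ is at
most $k(x)/(\gamma|S|)$. Put $g=e+k$.

Below, $\approx$, $\lesssim$ and $\gtrsim$ allow an additive error $O(\tau)$, in norm
for vectors. We have $\|P^tu\|\le w^t+\sqrt p$ and $h\le\sum_{t<\ell}P^tu$, so
$\|h\|\le3$ and $\ms(h)\le\ell$. Outside $S$, the function $Ph-h$ is the probability
of first entering $S$ at time $\ell$, which is at most $P^\ell u$. Together with
(\ref{mass}), this gives $(I-P_0)h\approx e$. Set
$$a=1-w,\qquad y=e-au,\qquad \kappa=\|k\|^2,\qquad z=Qh,\qquad q=\ip hz\ge0 .$$
Then $z\approx y-ak$, where $y$ and $k$ have disjoint supports. Hence
$q\approx\ip uy-a\kappa$, and $\gamma=a+\ip uy\gtrsim a$. In particular
$\gamma\ge1/3$. Further,
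\begin{align*}
wq&\ge\|z\|^2\approx\|y\|^2+a^2\kappa, &
\gamma^2&\le\|e\|^2\le\gamma^2+\|y\|^2,\\
\ip ez&\approx aq+a^2\kappa+\|y\|^2, &
\ip gz&\approx aq-aw\kappa+\|y\|^2 .
\end{align*}
The upper bound for $\|e\|^2$ holds because
$\|e\|^2-\gamma^2=\|e-\gamma u\|^2\le\|y\|^2$. Also $\|g\|^2=\|e\|^2+\kappa$.
Finally, $Q\succeq0$ gives
\begin{equation}\label{cs}
\ip f{Qf}\ge2t\ip fz-t^2q\qquad\mbox{for all $f$ and all real $t$.}
\end{equation}

\emph{The case $s\ge3$.} Here $w\le1/3$, so $w/a^2\le3/4$. Taking $f=g$ and $t=w/a$
in (\ref{cs}),
\begin{align*}
\ip g{Qg}&\gtrsim(2-w/a^2)\,wq-2w^2\kappa
\gtrsim(2-w/a^2)(\|y\|^2+a^2\kappa)-2w^2\kappa\\
&\ge\|y\|^2+(2-5w)\kappa\ \ge\ w(\|y\|^2+\kappa).
\end{align*}
Therefore
\begin{equation}\label{three}
\ip g{P_0g}=w\|g\|^2-\ip g{Qg}\lesssim w\gamma^2 .
\end{equation}

\emph{The case $s=2$.} Here $w\le1/2\le a$. Taking $f=e$ and $t=1$ in (\ref{cs}),
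$$\ip e{Qe}\gtrsim(2a-1)q+2a^2\kappa+2\|y\|^2\ge w(\kappa+2\|y\|^2).$$
Thus $\ip e{P_0e}\lesssim w(\gamma^2-\|y\|^2-\kappa)$. Since
$\ip g{P_0g}\le w(\gamma^2+\|y\|^2+\kappa)$,
\begin{equation}\label{two}
\tfrac12\big(\ip e{P_0e}+\ip g{P_0g}\big)\lesssim w\gamma^2 .
\end{equation}

\emph{Conclusion.} For $f\in\{e,g\}$ we have $0\le f\le h$, so
$\ip f{Pf}\approx\ip f{P_0f}$ by (\ref{mass}). By (\ref{sig}) and $0\le e\le1$, also
$\ip f{\sigma f}\ge\ip e{\sigma e}\gtrsim\sigma_v\gamma^2$. Apply (\ref{touch}) to
$g/\gamma$ to bound $\E Y$, and to $e/\gamma$ to bound $\E Y_0$. By (\ref{three}) or
(\ref{two}),
$$\E K\lesssim\frac{w-\sigma_v}{1-\sigma_v}\le w .$$
\eop

\subsection{Construction of branch nodes}

A \emph{fork} consists of a node, its \emph{center}, and $s+1$ connected node sets,
its \emph{legs}. The legs are pairwise non-touching. Each leg omits the center,
contains a neighbor of the center, and has a distinguished node, its \emph{tip}.
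Given an integer $T\ge1$, the \emph{extensions} of the fork are independent walks of
$T$ steps from its tips. The fork is \emph{safe} if, with probability at least
$1-\eta$, no extension touches the center, another leg or another extension. Here
$\eta=1/(8s+18)$.

We also use a simple observation. If the ends of a finite walk do not touch, a
shortest subsequence with the same ends in which consecutive terms touch is an
induced path. Its nodes occur in order of time. We call it an \emph{extracted path}.

\head{Lemma 5} There is $C=C(s,\varepsilon)$ such that, whenever $T^2p\le1/C$, there
is a random safe fork that contains each given node with probability at most $C/N$.

\head{Proof} First let $s\ge2$. Choose $\tau$ so that Lemma 4 gives
$\E K\le1/s-\varepsilon/2$, and choose an even integer $m>4/\varepsilon$. Then take
$\ell$ large, and finally $C$ large. Pick $v$ uniformly from $V_0$ and, given $v$, run
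$m$ independent escaping walks $X^1,\dots,X^m$ up to time $2\ell+T$. A \emph{late
touch} is either of the following:
\begin{itemize}
\item $X^i_t$ with $t\ge\ell$ touches $v$ or a node of another walk;
\item $X^i_t$ with $t\ge2\ell$ touches $X^i_{t'}$ with $t'<\ell$.
\end{itemize}
Conditioning a walk to escape multiplies probabilities by at most $3$. By Lemma 2, a
late touch therefore has probability
$O\big(m^2(\sum_{j\ge\ell}j\mu_j+(\ell+T)^2p)\big)$, which is at most
$\eta\varepsilon/8$ for our choice of constants.

Reveal $v$ and the walks up to time $2\ell$. Their continuations are ordinary
independent walks. Call the outcome \emph{good} if
\begin{itemize}
\item[(a)] the average weight of the $\binom m2$ pairs of walks is at most
$1/s-\varepsilon/4$, and
\item[(b)] the conditional probability of a late touch is at most $\eta$.
\end{itemize}
By Markov's inequality, (a) holds with probability at least $\varepsilon/4$ and (b)
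fails with probability at most $\varepsilon/8$. So a good outcome has probability at
least $\varepsilon/8$. In a good outcome no late touch has occurred by time $2\ell$,
and the average weight is less than $1/s-1/m$. We find a safe fork in every good
outcome, with tips of the form $X^i_{2\ell}$.

\emph{The case $s\ge3$.} By Tur\'an's theorem, a graph on $m$ nodes with no
independent set of size $s+1$ has at least $m(m-s)/(2s)\ge(1/s-1/m)\binom m2$ edges.
So there are $s+1$ walks with all mutual weights zero. Take their nodes up to time
$2\ell$ as the legs, and $v$ as the center. This fork is safe by (b).

\emph{The case $s=2$.} There are three walks, say $X^1,X^2,X^3$, with
$$K(X^2,X^3)=0,\qquad K(X^1,X^2)\le\tfrac12,\qquad K(X^1,X^3)\le\tfrac12 .$$
Suppose not. Then any pair of weight zero has total weight at least $1$ to each other
walk, and every other pair has weight at least $1/2$. Removing a pair of weight zero,
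if there is one, shows by induction on even $m$ that the total weight is at least
$m(m-2)/4\ge(1/2-1/m)\binom m2$. This is a contradiction.

The center may now have to be moved, as in the three-in-a-tree problem \cite{CS}.
Join paths extracted from $X^2$ and $X^3$, over times $0$ to $2\ell$, through $v$.
This gives an induced path $W$ from $X^2_{2\ell}$ to $X^3_{2\ell}$. Let $t\le2\ell$
be the last time at which $X^1$ touches $W$. It exists because $X^1_0$ is adjacent to
$v$, and $t<\ell$ because no late touch has occurred. Put $x=X^1_t$ and
$B=\{X^1_{t+1},\dots,X^1_{2\ell}\}$. The set $B$ does not touch $W$, so $x\notin W$
and $x\notin B$.

The node $x$ is not adjacent to two consecutive nodes of $W$. Two neighbors on the
same walk would give $Y\ge2$. Adjacency to both $v$ and $X^i_0$ would force $t=0$ and
$Y=Y_0=1$ at least. Either way a weight would be at least $1$. The node $x$ is also
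not adjacent to an end of $W$, as that would be a late touch.

If $x$ has exactly one neighbor on $W$, take that neighbor as the center. The legs are
$B\cup\{x\}$ and the two remaining parts of $W$. Otherwise take $x$ as the center. The
legs are then $B$ and the two segments of $W$ running from the first and last
neighbors of $x$ to the respective ends. In both cases we have a fork.

Every neighbor of $x$ on $W$ is $v$ or has time less than $\ell$, and extracted paths
are ordered by time. Hence a node of the fork outside the leg with tip $X^i_{2\ell}$
is $v$, or lies on another walk, or is visited by $X^i$ before time $\ell$. So (b)
shows that the fork is safe.

For both cases, it remains to bound the probability of containing a given node.
Without any conditioning, $X^i_0$ equals a given node with probability at most
$2/|V_0|$. The same holds for $X_t^i$, as $P$ is doubly stochastic. Conditioning to
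escape costs a factor $3$, and conditioning on a good outcome costs a factor
$8/\varepsilon$. The fork lies within $v$ and the $m(2\ell+1)$ revealed positions, so
the bound $C/N$ follows.

\emph{The case $s=1$.} Run a stationary walk $(X_t)$ for $|t|\le2\ell+T$. Now call a
touch between times $t<t'$ late if
$$t<\ell,\ t'\ge2\ell,\qquad\mbox{or}\qquad t\le-2\ell,\ t'>-\ell,
\qquad\mbox{or}\qquad t\le-\ell,\ t'\ge\ell .$$
Such pairs have $j=t'-t\ge\ell$, and there are $O(j)$ of them for each $j$. By
Lemma 2, a late touch has probability at most $\eta/2$ when $\ell$ and $C$ are large.
Reveal the times $|t|\le2\ell$. With probability at least $1/2$, the conditional
probability of a late touch is at most $\eta$; condition on this event. A path
extracted between times $-2\ell$ and $2\ell$ then has a node with time in
$(-\ell,\ell)$. Take it as the center, the two sides as the legs, and the two ends as
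the tips. This fork is safe, and it contains a given node with probability at most
$2(4\ell+1)/N$. \eop

\subsection{Connection of branch nodes}

\head{Proof of Theorem 1} Let $H$ have $n\ge1$ nodes. Choose $T=O(\log(2/p))$ with
$\mu_Tp^{-1/2}\le\eta/2$. Since $d_{max}/N\le p\le2d_{max}/N$, a small choice of $c$
makes $nT^2p$ as small as we wish. In particular $G$ is not complete, and Lemma 5
applies.

Sample $2n$ independent safe forks, with their extensions. Each extended fork contains
a given node with probability $O(T/N)$. So the expected number of touching pairs
between one extended fork and all the others is $O(nT^2p)$, which we make at most
$\eta/2$. By Markov's inequality, there is an outcome of the forks in which, for at
least $n$ of them, this expectation taken over the extensions alone is at most $\eta$.
Keep $n$ such forks. They are pairwise non-touching, because $\eta<1$.

Assign these forks to the nodes of $H$. Assign to every edge of $H$ one leg at each of
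its ends, using no leg twice. By Lemma 2, the two extensions belonging to an edge can
be coupled so that they end at the same node with probability at least $1-\eta$. Use
independent couplings for different edges.

For an edge $i$ of $H$, let $A_i$ be the event that its extensions end at different
nodes, or that one of them touches its own center, another leg of its own fork, or
another kept fork. Let $A_{ij}$ be the event that an extension of $i$ touches an
extension of $j$. Then
$$\Pr(A_i)\le5\eta,\qquad\sum_{j\ne i}\Pr(A_{ij})\le2(s+1)\eta .$$
As $5\eta+4(s+1)\eta=1/2$, Lemma 3 gives an outcome in which none of these events
occurs.

Let $D_i$ be the union of the two legs and the two extensions of edge $i$. The sets
$D_i$ are connected and pairwise non-touching. Each contains no center and touches
exactly the two centers at the ends of $i$. Join these two centers by a shortest path
with interior in $D_i$. The centers and these paths induce a subdivision of $H$. \eop

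\section{Graphs having trees as subgraphs}

Theorem 1 does not prescribe the lengths of the paths. The next result gives exact
copies of trees, at the cost of an additive constant in the degree.

\head{Theorem 2} There is an absolute constant $C_0$ such that the following holds for
all integers $\Delta,n\ge1$. If
$$r(G)\ge1-\frac1{\Delta+C_0}\qquad\mbox{and}\qquad
N\ge(\Delta+C_0)^{2n+1}\lambda_N,$$
then every node of $G$ is the root of an induced complete $\Delta$-ary tree of height
$n$.

\medskip
The trees are built from the leaves upward. Two lemmas are used to choose the subtrees
of a node. The first is a Motzkin--Straus type argument \cite{MS}.

\head{Lemma 6} Fix $v$, and let $\phi_0\ge0$ with $\ms(\phi_0)=1$. There is $\phi$
with $0\le\phi\le2\phi_0$ and $\ms(\phi)=1$ such that
$P\phi\le\ip{\phi_0}{P\phi_0}$ on the support of $\phi$.

\head{Proof} Minimize $\ip\phi{P\phi}$ under the constraints on $\phi$, and let
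$\theta$ be the maximum of $P\phi$ on the support of $\phi$. Wherever $P\phi<\theta$
we have $\phi=2\phi_0$, since otherwise moving a little mass there would lower the
minimum. So $2\phi_0-\phi$ is nonnegative, has mass one, and is supported where
$P\phi\ge\theta$. Hence
$$\theta\le\ip{2\phi_0-\phi}{P\phi}
=\ip{\phi_0}{P\phi_0}-\ip{\phi-\phi_0}{P(\phi-\phi_0)}\le\ip{\phi_0}{P\phi_0}.$$
\eop

\head{Lemma 7} Let $\nu$ be a probability measure with finite support $\mathcal B$.
Suppose that $\mathcal B$ carries a symmetric reflexive relation, called conflict, and
that each element conflicts with a set of measure at most $\theta\le1$. Let
$\omega\ge0$ be a symmetric function on $\mathcal B^2$ with mean $\bar\omega$ under
$\nu\times\nu$. Then there is a random set $\mathcal F\subseteq\mathcal B$ with
$\Pr(B\in\mathcal F)\le2\nu(B)/\theta$ for all $B$, which always has these properties:
\begin{itemize}
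\item[(i)] distinct members do not conflict;
\item[(ii)] $\sum_{B'\in\mathcal F-B}\omega(B,B')\le1/4$ for each $B\in\mathcal F$;
\item[(iii)] $|\mathcal F|\ge1/\theta-17-16\bar\omega/\theta^2$.
\end{itemize}

\head{Proof} By the minimax theorem, it is enough to find, for each $\psi\ge0$ with
$\E_\nu\psi=1$, one set satisfying (i)--(iii) and
$\sum_{B\in\mathcal F}\psi(B)\le2/\theta$. Put $m=\lfloor1/\theta\rfloor$,
$\beta=\theta+\bar\omega/\theta$ and $D(B)=\E_\nu\,\omega(B,\cdot)$. For
$i=1,\dots,m$, choose $B_i$ to minimize
$$\psi_i=\beta\psi+D/\theta+\sum_{j<i}\omega(B_j,\cdot)$$
among the elements that conflict with none of $B_1,\dots,B_{i-1}$. The excluded set has
measure at most $(i-1)\theta<1$.

Since $\psi_{m+1}\ge\psi_i$, the set where $\psi_{m+1}<\psi_i(B_i)$ has measure at most
$(i-1)\theta$. So the nondecreasing rearrangement of $\psi_{m+1}$ is at least
$\psi_i(B_i)$ on the interval $((i-1)\theta,i\theta)$. Integrating,
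$$\theta\sum_i\psi_i(B_i)\le\E_\nu\psi_{m+1}=\beta+\bar\omega/\theta+\sum_iD(B_i).$$
The terms involving $D$ cancel, leaving
$$\beta\sum_i\psi(B_i)+\sum_{j<i}\omega(B_j,B_i)\le2\beta/\theta .$$
Thus $\sum_i\psi(B_i)\le2/\theta$, and at most
$16\beta/\theta=16+16\bar\omega/\theta^2$ of the chosen elements violate (ii). Remove
them. \eop

\head{Proof of Theorem 2} Take a large absolute constant $b$, so that
$\zeta=48/\sqrt b$ is small, and then take $C_0\ge2b+21$ large. Put
$w=1/(\Delta+C_0)$. By assumption $p\le w^{2n+1}$. Implied constants below do not
depend on $b$.

In a rooted tree, give a node of depth $i$ the \emph{cost} $b^{-i}$. A rooted tree of
height $j$ is \emph{robust} if, after deleting any node set of total cost less than
$1$, it still contains a complete $\Delta$-ary tree of height $j$ with the same root.
We prove the following by induction on $j=0,\dots,n$.

\medskip\noindent\emph{For every node $v$ there is a random robust induced tree of
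height $j$, rooted at $v$, such that for all nodes $y$ and all $i$,}
\begin{equation}\label{int}
\Pr(y\mbox{ is in the tree at depth }i)\le(48/w)^iP^i(v,y).
\end{equation}

The case $j=0$ is trivial, and the case $j=n$ gives the theorem. Assume the statement
for $j-1$ and fix $v$.

\emph{Spectral estimates.} Put $\alpha=\ip u{Qu}/w+w$, so that $w\le\alpha\le1+w$.
Then
\begin{equation}\label{alpha}
\ip u{Pu}\le w(1-\alpha+2w),\qquad \|P_0u-wu\|=\|Qu\|\le w\sqrt\alpha .
\end{equation}
For $1\le i\le n$ let $f_i=w^{-i}P^iu-u$. Telescoping gives
$\|P_0^iu-w^iu\|\le iw^i\sqrt\alpha$, and $\sqrt p\le w^i\sqrt\alpha$. Hence
$\|f_i\|\le2i\sqrt\alpha$. The function $F=\sum_{i=1}^n\zeta^i|f_i|$ therefore
satisfies $\|F\|=O(\zeta\sqrt\alpha)$.

\emph{The candidate subtrees.} For a rooted tree $B$, let $\xi(B)$ be the total cost of
its non-root nodes that lie in $S$. For the random tree of height $j-1$ at a node
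$x\in S$, the bound (\ref{int}) gives
$$\E\xi\le\sum_{i=1}^{j-1}\Big(\frac{48}{bw}\Big)^iP^iu(x)\le2\zeta+F(x).$$
Let $S'=\{x\in S:F(x)\le1/16\}$. Then $\ms(1_{S'})=1-O(\zeta^2\alpha)$. Also
$v\notin S'$, because $F(v)\ge\zeta(1/w-1)$. For $x\in S'$ we have $\E\xi\le1/8$, so
$\xi\le1/4$ with probability at least $1/2$.

Apply Lemma 6 to $\phi_0=1_{S'}/\ms(1_{S'})$. For small $\zeta$ we have
$\ms(1_{S'})^{-2}\le1+\alpha/4$, and so $\phi\le3u$. Define $\nu$ as follows: choose
$x$ with law $\phi/|S|$, and take the random tree at $x$ conditioned on $\xi\le1/4$.
Then
\begin{equation}\label{nu}
\nu(y\mbox{ has depth }i)\le\frac6{|S|}\Big(\frac{48}w\Big)^i\sum_{x\in S'}P^i(x,y).
\end{equation}
Say that two trees conflict if their roots touch. By Lemma 6 and (\ref{alpha}), a tree
with root $x$ in the support of $\phi$ conflicts with a set of measure
$$\frac{M\phi(x)}{|S|}\le\frac{w(1-\alpha+2w)(1+\alpha/4)}{1-w}
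\le\theta:=w(1-\alpha/2+4w).$$
Note that $\theta\ge w/2$ and $1/\theta\ge1/w+\alpha/(2w)-4$.

\emph{Touches below the roots.} Let $\chi_B(y)=b^{-i/2}$ if $y\notin S$ has depth
$i\ge1$ in $B$, and $\chi_B(y)=0$ otherwise. For trees $B,B'$ with roots $x,x'$, put
$$\omega(B,B')=\chi_B^{\top}M\chi_{B'}+M\chi_{B'}(x)+M\chi_B(x').$$
The function $g=|S|\,\E_\nu\chi_B$ vanishes on $S$. Outside $S$ we have
$P^iu=w^if_i$, so (\ref{nu}) gives $g\le6F$. It also gives $\ms(g)=O(\zeta w^{1-n})$.
Consequently
\begin{align*}
\ip g{Pg}&\le w\|g\|^2+p\,\ms(g)^2=O(\zeta^2w\alpha),\\
\ip\phi{Pg}&\le3\ip{Pu}g=3w\ip{f_1}g=O(\zeta w\alpha).
\end{align*}
As in (\ref{touch}), $\bar\omega\le2\big(\ip g{Pg}+2\ip\phi{Pg}\big)=O(\zeta w\alpha)$.
For small $\zeta$ this gives $16\bar\omega/\theta^2\le\alpha/(2w)$. So the loss from
deeper touches is covered by the gain in $1/\theta$, and Lemma 7 yields a random family
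$\mathcal F$ with
$$|\mathcal F|\ge1/w-21\ge\Delta+2b .$$

\emph{Assembly.} In each $B\in\mathcal F$, mark the non-root nodes in $S$. Also mark
each node outside $S$, of depth $i$ say, that touches the root of another member or a
node outside $S$ of depth at most $i$ in another member. Since
$b^{-i}\le b^{-(i+i')/2}$ for $i'\le i$, the marked nodes of $B$ cost at most
$$\xi(B)+\sum_{B'\in\mathcal F-B}\omega(B,B')\le1/2 .$$
Delete the marked nodes and their descendants. The remaining trees are pairwise
non-touching, and only their roots touch $v$. Together with $v$ they form an induced
tree.

This tree is robust. A set of cost less than $1$ omits $v$. Measured within the
subtrees, it has cost at least $1/2$ in fewer than $2b$ of them. In each of the other
subtrees, of which there are at least $\Delta$, this set and the marked nodes together
cost less than $1$. So each of these retains a complete $\Delta$-ary tree of height
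$j-1$ at its root.

Finally, $P(v,x)=1/\Lambda$ for $x\in S'$. By Lemma 7 and (\ref{nu}), a node $y$ has
depth $i+1$ in the new tree with probability at most
$$\frac2\theta\cdot\frac{6\Lambda}{|S|}\Big(\frac{48}w\Big)^iP^{i+1}(v,y)
\le\Big(\frac{48}w\Big)^{i+1}P^{i+1}(v,y).$$
This is (\ref{int}), and the induction is complete. \eop

\head{Remark 2} By Example 1, some sparse networks with $r=1-1/(\Delta-1)$ have no
induced $K_{1,\Delta}$ when $\Delta\ge2$. So the eigenratio condition in Theorem 2 is
optimal apart from the value of $C_0$.

\section{Applications to forbidden subgraphs}

For a graph $H$, define the best synchronizability of sparse networks without $H$ by
$$R(H)=\lim_{\beta\to0}\ \sup\{r(G):\ d_{max}(G)\le\beta N,\
G\mbox{ has no induced copy of }H\}.$$
Define $R^*(H)$ in the same way, with all induced subdivisions of $H$ forbidden instead.

\head{Theorem 3} Let $H$ have maximum degree $\Delta\ge2$. Then the following hold.
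\begin{itemize}
\item[(i)] $R^*(H)=1-\dfrac1{\Delta-1}$.
\item[(ii)] If $H$ has a cycle, then $R(H)=1$.
\item[(iii)] If $H$ is a forest, then
$1-\dfrac1{\Delta-1}\le R(H)\le1-\dfrac1{\Delta+C_0}$.
\item[(iv)] If $H$ is a forest and each component has at most one node of degree three
or more, then $R(H)=1-\dfrac1{\Delta-1}$.
\end{itemize}

\head{Proof} Example 1 with $s=\Delta-1$ gives the lower bounds in (i), (iii) and (iv).
Theorem 1 gives the upper bound in (i). It also gives the upper bound in (iv), since
every subdivision of such a forest contains the forest as an induced subgraph. Every
forest of maximum degree $\Delta$ is an induced subgraph of a complete $\Delta$-ary
tree, so Theorem 2 completes (iii). For (ii), there are arbitrarily large $d$ for which
non-bipartite $d$-regular Ramanujan graphs of arbitrarily large girth exist \cite{LPS}.
These satisfy $r\ge(d-2\sqrt{d-1})/(d+2\sqrt{d-1})$. \eop

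Complementary graphs carry the result over to nearly complete networks.

\head{Corollary 1} Let $H$ have maximum degree $s+1\ge2$, and let
$0<\varepsilon<1/s$. There is $\beta>0$ such that, if $1\le d_{max}(G^c)\le\beta N$ and
$G^c$ has no induced subdivision of $H$, then
$$r(G)\le1-\Big(\frac1s-\varepsilon\Big)\Big(1-\frac{d_{min}(G)}N\Big).$$
The constant $1/s$ cannot be increased.

\head{Proof} By Lemma 1 and Theorem 1,
\begin{align*}
\lambda_N(G)-\lambda_2(G)&=\lambda_N(G^c)-\lambda_2(G^c)\\
&\ge(1/s-\varepsilon)\lambda_N(G^c)\ge(1/s-\varepsilon)(N-d_{min}(G)).
\end{align*}
Divide by $\lambda_N(G)\le N$. For $G=G_{s,q}^c$ and $q\to\infty$, we have
$1-r(G)\sim1/q$ and $1-d_{min}(G)/N\sim s/q$. \eop

\section{Conclusion}

In a sparse network, high synchronizability forces induced subgraphs. Each time the
eigenratio passes one of the values $1-1/s$ by a fixed amount, induced subdivisions of
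all fixed graphs of maximum degree $s+1$ become unavoidable, and none of these values
can be lowered. For exact copies of forests, the reciprocal $1/(1-R(H))$ has been
determined up to an absolute additive constant.

Two questions are left open. The first is whether $R(H)=1-1/(\Delta-1)$ for every
forest $H$ of maximum degree $\Delta\ge2$; this has been proved only for the forests in
Theorem 3(iv). The second concerns size. The trees in Theorem 2 have fewer than
$\sqrt{N/\lambda_N}$ nodes, and it is natural to ask whether the same eigenratio forces
all induced trees of maximum degree $\Delta$ with a number of nodes proportional to
$N/d_{max}$.

\end{document}
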